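# A short proof of Fan's cubical and deconvolution lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan (1989) proved a minimax lower bound for weighted $L_p$ risk over a cube of densities whose neighbouring vertices are within $\chi^2$-distance $c/n$. He deduced the lower rate $n^{-(l-k)/(2l+2\beta+1)}$ for deconvolving, on a bounded interval, the $k$th derivative of a density of Hölder smoothness $l$. His assumption on the error is that its characteristic function satisfies $\phi^{(r)}(t)=O(t^{-\beta-r})$ as $t\to\infty$, for $r=0,1,2$.

We give self-contained proofs of both theorems under the same assumptions, with Fan's constant in the first. The pointwise estimate which shows that the vertices are smooth densities also shows that they are hard to distinguish after noise is added. The usual Parseval computation is therefore unnecessary. The deconvolution bound is obtained for every sample size and every $l\ge0$.

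---

*Abbreviated title.* Fan's lower bounds.

*AMS 2020 subject classification.* Primary 62G20. Secondary 62G07, 62C20.

*Key words and phrases.* Hypercube, minimax lower bound, integrated risk, deconvolution, pointwise envelope.

## 1 Introduction

Suppose that a function $T$ attached to an unknown distribution, such as a density or one of its derivatives, is to be estimated on an interval $[a,b]$. A natural measure of the error of an estimator $\hat T_n$ is

$$
E\int_a^b|\hat T_n(x)-T(x)|^p\,w(x)\,dx, \tag{1.1}
$$

where $w\ge0$ is a weight and $0\le p<\infty$, with the convention $0^0=1$.

Fan (1989) bounds the minimax value of (1.1) from below by restricting the model to a cube and using, at each $x$, the direction of the cube best suited to that point. His Theorem 1 is the general bound. His Theorem 4, which contains most of the technical work, applies it to deconvolution. We prove both.

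How much analysis does the deconvolution bound need? Two facts about the cube have to be checked:

1. its vertices are densities with the prescribed smoothness;
2. neighbouring vertices are close in $\chi^2$-distance after convolution with the error.

Earlier proofs treat these separately. For the second, Fan (1989), following his pointwise work (Fan (1991)), splits the $\chi^2$ integral in two. He uses Parseval's identity on the central part, and Fourier inversion with tail estimates on the rest. Dedecker, Fischer and Michel (2014) rely on the same computation.

The shortest earlier route that we know perturbs a Cauchy density by band-limited bumps. It bounds the $\chi^2$-distance by a multiple of $\int(1+x^2)g(x)^2dx$, where $g$ is a convolved bump, and applies Parseval's identity to $g(x)$ and $xg(x)$. Versions for various losses and classes appear in Meister (2009), Lounici and Nickl (2011), Gugushvili, van Es and Spreij (2011), and Goldenshluger and Kim (2021). This route needs a pointwise estimate for the first fact and a weighted $L_2$ estimate for the second.

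Our observation is that the pointwise estimate does both jobs. Differentiating a bump and convolving it with the error each insert a smooth factor into the integral that defines it. One inequality therefore bounds the summed absolute values of the bumps, of their derivatives, and of their convolutions by multiples of the Cauchy density. Since the bumps are translates of one another, the $\chi^2$ bound follows without evaluating any integral. We use neither Parseval's identity nor Fourier inversion, and we do not separate a central region from the tails.

For the general cubical bound the saving is smaller. The averaging over edges is due to Assouad (1983), and its use point by point is Fan's. We retain it, and prove in one display the testing inequality that Fan quotes.

Section 2 proves the cubical bound. Section 3 states the deconvolution bound, and Section 4 contains the remaining proofs. Numbered results attributed to Fan refer to the 1989 report.

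## 2 The cubical lower bound

Let $J$ be a finite nonempty set. To each $\theta\in\{0,1\}^J$ attach a probability density $q_\theta$ on the line and a measurable real function $T_\theta$ on $[a,b]$. We observe $n$ independent variables with density $q_\theta$. An estimator $\hat T_n(x)$ is a real function, jointly measurable in $x$ and the sample.

Write $\theta_{j0}$ and $\theta_{j1}$ for $\theta$ with its $j$th coordinate set to $0$ and to $1$. Put $\chi^2(f,g)=\int(f-g)^2/f$, where $0/0=0$. The closeness condition is that, for some constant $c\ge0$,

$$
\chi^2(q_{\theta_{j0}},q_{\theta_{j1}})\le c/n\qquad\text{for all }j\text{ and }\theta. \tag{2.1}
$$

**Theorem 1.** *Assume (2.1), and let $\Delta_j\ge0$ be measurable functions such that*

$$
|T_{\theta_{j0}}(x)-T_{\theta_{j1}}(x)|\ge\Delta_j(x)\qquad\text{for all }j,\ \theta\text{ and }x\in[a,b]. \tag{2.2}
$$

*Then, for every estimator, every $0\le p<\infty$ and every measurable $w\ge0$,*

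$$
\max_\theta E_\theta\int_a^b|\hat T_n-T_\theta|^p\,w\,dx\ \ge\ \frac{1-\sqrt{1-e^{-c}}}{2^{p+1}}\int_a^b\max_j\Delta_j^p\;w\,dx. \tag{2.3}
$$

**Proof.** Fix $x$, $j$ and $\theta$. For $\nu=0,1$, let $P_\nu$ be the law of the sample under $\theta_{j\nu}$, and let $e_\nu=|\hat T_n(x)-T_{\theta_{j\nu}}(x)|$.

By (2.1) and independence, $\Lambda=dP_1/dP_0$ exists, $E_0\Lambda=1$, and $E_0\Lambda^2\le(1+c/n)^n\le e^c$. For any event $A$, the Cauchy–Schwarz inequality gives

$$
P_0(A)-P_1(A)\le E_0\big[(1-e^{-c}\Lambda)1_A\big]\le\big(1-2e^{-c}+e^{-2c}E_0\Lambda^2\big)^{1/2}\le\sqrt{1-e^{-c}}. \tag{2.4}
$$

Take $A=\{e_0<\Delta_j(x)/2\}$. On $A$ we have $e_1\ge\Delta_j(x)/2$ by (2.2). Hence

$$
E_0e_0^p+E_1e_1^p\ \ge\ \Big(\frac{\Delta_j(x)}2\Big)^p\big(1-P_0(A)+P_1(A)\big)\ \ge\ \Big(\frac{\Delta_j(x)}2\Big)^p\big(1-\sqrt{1-e^{-c}}\big).
$$

The edges in direction $j$ partition the vertices into pairs, so

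$$
2^{-|J|}\sum_\theta E_\theta|\hat T_n(x)-T_\theta(x)|^p\ \ge\ \frac{1-\sqrt{1-e^{-c}}}{2^{p+1}}\,\Delta_j(x)^p.
$$

The left side does not depend on $j$. Maximize over $j$, integrate against $w$, and bound the average over $\theta$ by the maximum. ∎

Fan's Theorem 1 is the following special case, with $q_\theta$ his perturbed density $f_\theta$ and $T_\theta=T\circ f_\theta$.

**Corollary 1.** *Let $J=\{1,\dots,m_n\}$ with $m_n\to\infty$, and let $x_j=a+j(b-a)/m_n$. Suppose that (2.1) and (2.2) hold with $\Delta_j(x)=|T_{nH}(m_n(x-x_j))|$ for some measurable functions $T_{nH}$. If $w\ge0$ is continuous, then*

$$
\inf_{\hat T_n}\max_\theta E_\theta\int_a^b|\hat T_n-T_\theta|^p w\,dx\ \ge\ \frac{1-\sqrt{1-e^{-c}}}{2^{p+1}(b-a)}\int_a^b w\,dx\int_0^{b-a}|T_{nH}|^p\,du\ (1+o(1)).
$$

**Proof.** Use direction $j$ on $[x_j,x_{j+1}]$. The integral on the right of (2.3) is then at least

$$
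\Big(\frac1{m_n}\sum_{j=1}^{m_n-1}\min_{[x_j,x_{j+1}]}w\Big)\int_0^{b-a}|T_{nH}|^p\,du.
$$

The Riemann sum in parentheses tends to $(b-a)^{-1}\int_a^b w$. ∎

We shall verify (2.1) through the next lemma. It asks for neither disjoint supports nor orthogonality.

**Lemma 1.** *Suppose that the densities have the form $q_\theta=q+\sum_j\theta_jg_j$, where the $g_j$ are translates of one function. If $\sum_j|g_j|\le\rho\,q_\theta$ everywhere, for every $\theta$, then*

$$
\chi^2(q_{\theta_{j0}},q_{\theta_{j1}})\le\rho^2/|J|\qquad\text{for all }j\text{ and }\theta.
$$

**Remark 2.1.** The conclusion of (2.4) is known. It also follows from the inequality of Bretagnolle and Huber (1979), after bounding Kullback–Leibler divergence by $\chi^2$-distance. The direct derivation above is a second-moment change of measure, of the kind used by Brown and Low (1996).

## 3 Global lower rates for deconvolution

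### 3.1 The model

We observe $n$ independent copies of

$$
Y=X+\varepsilon,
$$

where $X$ and $\varepsilon$ are independent. The error has a known distribution $F$, with characteristic function $\phi(t)=Ee^{it\varepsilon}$. If $X$ has density $f$, then $Y$ has density $(f*F)(x)=Ef(x-\varepsilon)$.

Fix an integer $m\ge0$, a number $0\le\alpha\le1$, and $B>0$, and put $l=m+\alpha$. Let $\mathcal F_{m,\alpha,B}$ be the class of $m$ times differentiable probability densities on the line such that

$$
|f^{(m)}(x)-f^{(m)}(y)|\le B|x-y|^\alpha\qquad(x\ne y).
$$

The target is $f^{(k)}$ on a bounded interval $[a,b]$, for an integer $0\le k\le m$.

### 3.2 The lower bound

The following statement contains Fan's Theorem 4. Its hypothesis (3.1) is his condition (4.5).

**Theorem 2.** *Suppose that, for some $\beta\ge0$, $d<\infty$ and $t_0\ge1$, the function $\phi$ is twice differentiable on $[t_0,\infty)$ and*

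$$
|\phi^{(r)}(t)|\le d\,t^{-\beta-r}\qquad(t\ge t_0,\quad r=0,1,2). \tag{3.1}
$$

*Then there is $\gamma>0$ such that, for every $n\ge1$, every $0\le p<\infty$ and every measurable $w\ge0$,*

$$
\inf_{\hat T_n}\ \sup_{f\in\mathcal F_{m,\alpha,B}}E_f\int_a^b|\hat T_n-f^{(k)}|^p\,w\,dx\ \ge\ \frac{\gamma^p}{10}\;n^{-\frac{p(l-k)}{2l+2\beta+1}}\int_a^b w\,dx. \tag{3.2}
$$

**Remark 3.1.** Fan's report writes out the proof only for $l>1$. The proof below treats all $l\ge0$ at once. Taking $\varepsilon=0$ and $\beta=0$ also gives the lower rate for density estimation from direct observations.

**Remark 3.2.** The heavy-tailed base density, the bump with frequencies in $[1,2]$, and the double integration by parts all occur in Fan's proof. He uses the last of these, in his (5.11), for the tail of the $\chi^2$ integral. The principle that suitable operators carry localized bumps to localized bumps also underlies the wavelet–vaguelette decomposition of Donoho (1995). What we add is the use of one summed pointwise bound, together with Lemma 1, for both checks on the cube.

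**Remark 3.3.** Our proof uses both derivatives in (3.1). The weighted Parseval method can work with one, as in the sup-norm bound of Lounici and Nickl (2011). We make no claim under that weaker assumption.

## 4 Proofs

**Proof of Lemma 1.** The integrals $\int|g_j|$ are all equal, so integrating the hypothesis gives $\int|g_j|\le\rho/|J|$. Also $|g_j|\le\rho\,q_{\theta_{j0}}$. Therefore

$$
\int\frac{g_j^2}{q_{\theta_{j0}}}\le\rho\int|g_j|\le\frac{\rho^2}{|J|}.\qquad\blacksquare
$$

**Proof of Theorem 2.** Let $f_0(x)=s/\{\pi(s^2+x^2)\}$. The $\alpha$-Hölder constant of $f_0^{(m)}$ is finite and proportional to $s^{-l-1}$. Fix $s$ so large that $f_0\in\mathcal F_{m,\alpha,B/2}$.

Fix a smooth probability density $\psi$ with compact support in $(1,2)$. For a twice differentiable $\sigma:[1,2]\to\mathbb C$, define

$$
H_\sigma(u)=\operatorname{Re}\Big\{i^k\int_1^2\psi(t)\sigma(t)e^{-itu}\,dt\Big\},\qquad \|\sigma\|=\max_{r=0,1,2}\ \sup_{[1,2]}|\sigma^{(r)}|.
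$$

Write $H$ for $H_\sigma$ with $\sigma\equiv1$. Put

$$
R=1+\max(|a|,|b|),\qquad N=t_0\,n^{1/(2l+2\beta+1)},\qquad J=\mathbb Z\cap[-RN,RN].
$$

Then $N\ge1$ and $N\le|J|\le3RN$. For a constant $\eta>0$ to be chosen, define

$$
h_j(x)=\eta N^{-l}H(Nx-j),\qquad f_\theta=f_0+\sum_{j\in J}\theta_jh_j,\qquad g_j=h_j*F.
$$

Below, $C$ denotes positive constants that do not depend on $n,\eta,\theta,\sigma,p,w$ or the point of evaluation.

Differentiation under the integral sign gives $H^{(r)}=H_\sigma$ with $\sigma(t)=(-it)^r$. Fubini's theorem gives

$$
g_j(x)=\eta N^{-l}H_\sigma(Nx-j)\qquad\text{with }\sigma(t)=\phi(Nt),
$$

and this last $\sigma$ has $\|\sigma\|\le dN^{-\beta}$ by (3.1). Lemma 2 below shows that $\sum_{j\in J}|H_\sigma(Nx-j)|\le C\|\sigma\|f_0(x)$. With these choices of $\sigma$ it yields

$$
\sum_j|h_j^{(r)}|\le C\eta N^{r-l}f_0\quad(0\le r\le m+1),\qquad\quad \sum_j|g_j|\le C\eta N^{-l-\beta}f_0. \tag{4.1}
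$$

*The vertices are densities.* By (4.1) with $r=0$, we have $f_\theta\ge f_0/2$ when $\eta$ is small. The function $H$ is the derivative of $H_{i/t}$, which vanishes at $\pm\infty$ by Lemma 2. Thus $\int H=0$ and $\int f_\theta=1$.

*The vertices are smooth.* Let $v=(f_\theta-f_0)^{(m)}$. Since $f_0$ is bounded, (4.1) with $r=m$ and $r=m+1$ gives

$$
|v(x)-v(y)|\le C\eta N^{-\alpha}\min(1,N|x-y|)\le C\eta|x-y|^\alpha.
$$

Hence $f_\theta\in\mathcal F_{m,\alpha,B}$ when $\eta$ is small.

*Neighbouring vertices are close after convolution.* The observations have density $q_\theta=f_\theta*F=f_0*F+\sum_j\theta_jg_j$. The inequality $1+(u-z)^2\le2(1+u^2)(1+z^2)$, with $u=x/s$ and $z=\varepsilon/s$, gives

$$
q_\theta(x)\ge\tfrac12Ef_0(x-\varepsilon)\ge\tfrac14f_0(x)\,E\frac1{1+\varepsilon^2/s^2}.
$$

The last expectation is a positive constant. The $g_j$ are translates of one function, so by (4.1), Lemma 1 applies with $\rho=C\eta N^{-l-\beta}$. When $\eta$ is small,

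$$
\chi^2(q_{\theta_{j0}},q_{\theta_{j1}})\le C\eta^2N^{-(2l+2\beta+1)}\le1/n.
$$

*The targets are separated.* For $|u|\le1/2$,

$$
H^{(k)}(u)=\int_1^2t^k\psi(t)\cos(tu)\,dt\ge\cos1>\tfrac12.
$$

For each $x\in[a,b]$, an integer nearest to $Nx$ lies in $J$. Thus (2.2) holds with $T_\theta=f_\theta^{(k)}$ and $\Delta_j=|h_j^{(k)}|$, and $\max_j\Delta_j\ge\eta N^{k-l}/2$ on $[a,b]$.

Fix $\eta$ to meet the three smallness requirements, none of which involves $n$, $p$ or $w$. Apply Theorem 1 with $c=1$. Since $1-\sqrt{1-e^{-1}}>1/5$, we obtain (3.2) with $\gamma=\eta\,t_0^{k-l}/4$. ∎

It remains to prove the pointwise estimate.

**Lemma 2.** *With the notation above, if $\|\sigma\|<\infty$, then for all real $u$ and $x$,*

$$
|H_\sigma(u)|\le\frac{C\|\sigma\|}{1+u^2},\qquad\quad\sum_{j\in J}|H_\sigma(Nx-j)|\le C\|\sigma\|f_0(x).
$$

**Proof.** The function $\psi\sigma$ has a Lipschitz derivative and vanishes near $1$ and $2$. Two integrations by parts give

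$$
(1+u^2)\int_1^2\psi\sigma\,e^{-itu}\,dt=\int_1^2\{\psi\sigma-(\psi\sigma)''\}\,e^{-itu}\,dt,
$$

which proves the first bound.

Put $u_j=Nx-j$. For $j\in J$ we have $x=(j+u_j)/N$, so $x^2\le2R^2+2u_j^2/N^2$. The $u_j$ are spaced one apart, so $\sum_j(1+u_j^2)^{-1}\le2\sum_{\nu\ge0}(1+\nu^2)^{-1}<6$. Therefore

$$
\sum_{j\in J}\frac{1+x^2}{1+u_j^2}\le6(1+2R^2)+\frac{2|J|}{N^2}\le6(1+2R^2)+6R.
$$

Since $(1+x^2)^{-1}\le Cf_0(x)$, the second bound follows from the first. ∎
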